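# Max-Product for Bipartite Maximum Weighted Matching Beyond the Optimality Gap

Claude

*Autonomous unpublished manuscript*

***Abstract*— Cheng, Neely and Chugg proved that max-product finds a unique maximum weighted matching of $K_{n,n}$ after $3nw^*/\epsilon$ iterations, where $w^*$ bounds the absolute weights and $\epsilon$ is the gap between the two best matchings. We write the column constraints as "at most one" and update rows and columns in turn. A unique optimum is then found within $2nw^*/\gamma+3n$ iterations, where $\gamma$ is at least the largest gap among the given instance and the $n$ instances with one row deleted. The ratio $\gamma/\epsilon$ can be arbitrarily large. For independent weights in $[0,1]$ with densities at most $\phi$, the expected number of iterations is at most $2n^2\phi+3n$, whereas it can be infinite for the algorithm of Bayati et al. For $n\ge33$ and $\phi\ge10$, our expectation bound is tight up to a constant factor in the worst case over the densities. The upper bounds extend to matchings of unrestricted size in any bipartite graph.**

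## I. Introduction

Max-product message passing is exact on factor graphs without cycles [1]. Bipartite Maximum Weighted Matching (MWM) is one of the few problems with many cycles on which it is also known to succeed. The Hungarian method [2] solves this problem centrally in polynomial time. Message passing, like the Auction algorithm [3], is attractive because each node repeats one simple local rule.

Let $w^*=\max|w_{ij}|$, and let $\epsilon>0$ be the gap between the two best matchings. Bayati, Shah and Sharma [4] proved convergence within $\lceil 2nw^*/\epsilon\rceil$ iterations. Cheng, Neely and Chugg [5] obtained $3nw^*/\epsilon$ with scalar messages and $O(n)$ message storage. We call these the BSS and CNC algorithms. The extensions to general graphs [6], [7] also have bounds that diverge as $\epsilon\to0$, and Holldack [8] showed that the order $nw^*/\epsilon$ is attained by BSS.

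Random weights do not remove this difficulty. Brunsch, Cornelissen, Manthey and Röglin [9] considered $m$ independent weights in $[0,1]$ with densities at most $\phi$. They showed that BSS needs more than $t$ iterations with probability $O(nm\phi/t)$, and with probability $\Omega(n\phi/t)$ for some instances. Its expected convergence time can therefore be infinite. Salez and Shah [10] proved fast convergence for i.i.d. weights, but only to an almost optimal assignment.

In this paper we show that standard max-product does much better if a redundant part of the constraints is dropped and the schedule alternates. The gap $\epsilon$ can then be replaced by a parameter $\gamma\ge\epsilon$, which may stay large while $\epsilon\to0$. In the random model of [9], the probability of exceeding $t+3n$ iterations falls to $(m\phi/t)^2$, and the expected convergence time becomes $O(m\phi)$.

Section II sets up the model and Section III gives the update rules. The deterministic bound is proved in Section IV, and the upper and lower bounds for random weights in Section V. Section VI gives instances on which CNC needs almost $3nw^*/\epsilon$ iterations and our algorithm at most $4n$. Section VII concludes.

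## II. Mathematical Model

Let $G=(T,B,E)$ be bipartite, with *rows* $T_1,\dots,T_n$, where $n\ge2$, and *columns* $B_j$. Edge $(i,j)$ has a real weight $w_{ij}$. An *assignment* is a matching that covers all rows. We treat two models together.

- In the *complete model*, which is that of [4], [5], $G=K_{n,n}$ and $m=n^2$.
- In the *optional model*, we seek a heaviest matching of any size in a bipartite graph with $m$ edges and no isolated nodes. We form $G$ by joining each row to a new *private* column with an edge of weight $0$. Matchings of the given graph correspond to assignments of $G$.

In both models each row has at least two edges. Let $W\le2w^*$ be the largest weight in $G$ minus the smallest. The *gap* of an instance is the weight of its best assignment minus that of its second best, and is $0$ in case of a tie. We write $\epsilon$ for the gap of $G$ and $\epsilon_r$ for the gap of $G-T_r$.

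With a binary variable $x_{ij}$ on each edge, the optimal assignments maximize

$$f(X)=\prod_{(i,j)\in E}e^{w_{ij}x_{ij}}\prod_i\chi_{T_i}\prod_j\chi_{B_j}.\tag{1}$$

Here $\chi_{T_i}$ indicates that exactly one variable at $T_i$ equals 1, and $\chi_{B_j}$ indicates that *at most* one variable at $B_j$ equals 1. In the complete model, $f$ is the same function as in [5], on the same graph. Only the column factors differ.

The following objects are used only in the analysis. Fix an optimal assignment $X^*$, and number the columns so that it matches $T_i$ with $B_i$. Columns $j>n$ are *free*. View each edge $(i,j)$ with $i\ne j$ as an arc $i\to j$ of *gain* $w_{ij}-w_{ii}$. Moving the rows along a cycle, or along a path that ends at a free column, gives another assignment and changes the weight by the total gain. Such cycles and paths therefore have gain at most $-\epsilon$.

The *price* $P_j\ge0$ is the largest gain of a path ending at $j$, the empty path included. No walk ending at $j$ has a larger gain. Free columns have price $0$. So do matched private columns, since no arc enters them. With $u_i=w_{ii}-P_i$, define the *slack*

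$$s_{ij}=u_i+P_j-w_{ij}\ge0,\qquad s_{ii}=0.\tag{2}$$

An edge is *tight* if its slack is $0$. The vector $P$ is the least nonnegative vector satisfying (2), and $(u,P)$ is an optimal dual solution. These are the minimal equilibrium prices of [11].

Let $N=\{j:P_j>0\}$. A *tight cover* $C$ is a matching of tight edges whose set of columns is exactly $N$. Write $c(j)$ for the row it gives to $j\in N$. The digraph $D_C$ on $N$ has an arc $j\to l$ of length $s_{c(j)l}$ for each edge $(c(j),l)$ with $l\in N\setminus\{j\}$. Define

$$\gamma=\max_C\ \min_{Z}\ \mathrm{length}(Z),\qquad \mu=\max_C\ \min_Z\ \frac{\mathrm{length}(Z)}{|Z|},\tag{3}$$

where $Z$ ranges over the cycles of $D_C$ and $|Z|$ counts arcs. An empty minimum is $\infty$, and $W/\infty=0$. Clearly $\mu\ge\gamma/n$.

## III. Max-Sum Update Rules

Apply max-product to (1), take logarithms, and normalize each message to a scalar as in [5]. Write $-a_{ij}$ and $-b_{ij}$ for the messages that $x_{ij}$ receives from $T_i$ and from $B_j$. A column factor also accepts the all-zero configuration, which adds a $0$ to its maximum. Updating the two sides in turn gives **Algorithm A**:

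---

1) Start with $b^{(0)}_{ij}=0$.

2) In iteration $k\ge1$, the rows compute
$$a^{(k)}_{ij}=\max_{l\ne j}\{w_{il}-b^{(k-1)}_{il}\}.\tag{4}$$

3) The beliefs are
$$M^{(k)}_{ij}=w_{ij}-a^{(k)}_{ij}-b^{(k-1)}_{ij}.\tag{5}$$
Set $\hat x^{(k)}_{ij}=1$ if $M^{(k)}_{ij}>0$, and $\hat x^{(k)}_{ij}=0$ otherwise.

4) The columns then compute
$$b^{(k)}_{ij}=\max\Big\{0,\ \max_{h\ne i}\{w_{hj}-a^{(k)}_{hj}\}\Big\}.\tag{6}$$

---

All maxima range over edges of $G$. When $X^*$ is unique, the *convergence time* $\tau$ is the least $K\ge1$ such that $\hat x^{(k)}=X^*$ for all $k\ge K$.

The rules themselves are not new. In the optional model they are those of Sanghavi, Malioutov and Willsky [6], run in alternating order. The reading of such messages as bids and prices goes back to [4]. Our contribution is the analysis of this schedule.

## IV. Proof of Optimality

**Theorem 1:** In both models, $\gamma\ge\max\{\epsilon,\epsilon_1,\dots,\epsilon_n\}$, and Algorithm A has the following properties.

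(i) If the optimal assignment is unique, then
$$\tau\le\frac W\mu+3n\le\frac{nW}{\gamma}+3n.$$
In the complete model, $\hat x^{(k)}=X^*$ also holds for every $k\ge nW/\epsilon$.

(ii) Whether or not the optimum is unique, if $\gamma>0$ then $\min_i b_{ij}^{(k)}=P_j$ for all $j$ and all $k\ge nW/\gamma+2n$. If $\gamma=0$, these minima do not converge to $P$.

The proofs in [4], [5] compare the messages with $X^*$. We compare them with an arbitrary tight cover, and this freedom produces the maximum in (3). We begin with three facts about prices, of which the first is a standard property of minimal prices (cf. [11]).

**Lemma 1:**

(a) Every nonempty $N'\subseteq N$ is joined by tight edges to at least $|N'|+1$ rows. In particular, $|N|\le n-1$.

(b) $P_j\le W$ for all $j$.

(c) Let $H$ be $G$ or some $G-T_r$. Some optimal assignment $A$ of $H$ contains a tight cover $C$. Each cycle $Z$ of $D_C$ yields an assignment of $H$ of weight $w(A)-\mathrm{length}(Z)$, which replaces exactly $|Z|$ edges of $A$, none of them private.

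*Proof:* A path of maximum gain ending at $j$ has total slack $P_j-P_{\rm start}-\text{gain}=-P_{\rm start}$. Hence it starts at price $0$ and all its arcs are tight.

For (a), take such a path to some $j\in N'$. Its first arc into $N'$ comes from a row $i\notin N'$. The rows with indices in $N'$ supply $|N'|$ further tight neighbors.

For (b), let $j\in N$. Row $j$ has a neighbor $l$ of price $0$, namely the start of the path in the complete model and its private column in the optional model. Then $s_{jl}\ge0$ gives $P_j\le w_{jj}-w_{jl}\le W$.

For (c), take $A=X^*$ if $H=G$. If $H=G-T_r$, remove row $r$ from $X^*$ and move the rows along a path of maximum gain ending at $r$. The result $A$ uses only tight edges, and it still covers $N$ because the vacated column has price $0$. By (2), every assignment of $H$ weighs at most $\sum_{i\ne r}u_i+\sum_{j\in N}P_j$, and $A$ attains this value.

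In either case let $C$ be the part of $A$ on $N$. For each arc $j\to l$ of $Z$, move row $c(j)$ to column $l$. By (2) the weight drops by $\mathrm{length}(Z)$. No private column lies in $N$. ∎

Part (c) shows that $\gamma\ge\max\{\epsilon,\epsilon_1,\dots,\epsilon_n\}$.

Next we measure the messages against the prices. Put $d^{(k)}_{ij}=P_j-b^{(k)}_{ij}$ and $g^{(k)}_{ij}=P_j-w_{ij}+a^{(k)}_{ij}$. Then $d^{(0)}_{ij}=P_j$, and (4)–(6) become

$$g^{(k)}_{ij}=s_{ij}+\max_{l\ne j}\{d^{(k-1)}_{il}-s_{il}\},\tag{7}$$

$$d^{(k)}_{ij}=\min\Big\{P_j,\ \min_{h\ne i}g^{(k)}_{hj}\Big\},\tag{8}$$

$$M^{(k)}_{ij}=(d^{(k-1)}_{ij}-s_{ij})-\max_{l\ne j}\{d^{(k-1)}_{il}-s_{il}\}.\tag{9}$$

**Lemma 2:** Each $d^{(k)}_{ij}$ is nonincreasing in $k$. Moreover, $d^{(k)}_{ii}\ge0$ for all $i$, and $d^{(k)}_{ij}=0$ for free $j$.

*Proof:* The maps (7) and (8) preserve order, and $d^{(1)}\le d^{(0)}$. This gives monotonicity. For $h\ne j$, choosing $l=h$ in (7) gives $g^{(k)}_{hj}\ge d^{(k-1)}_{hh}$. The other claims now follow from (8) by induction on $k$. ∎

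**Lemma 3:** Suppose $\mu>0$, and let $k_0=\lfloor W/\mu\rfloor+2|N|$. Then $d^{(k)}_{ij}\le0$ on every edge for all $k\ge k_0$.

*Proof:* By (8), $d_{ij}>0$ is possible only for $j\in N$, so we may assume $N\ne\emptyset$. Let $C$ attain $\mu$ in (3), and put $K=\lfloor W/\mu\rfloor+|N|$.

We first treat the edges outside $C$. Suppose $(i,j)\notin C$ and $d^{(K)}_{ij}>0$. Then $j\in N$ and $c(j)\ne i$. Since $(c(j),j)$ is tight, (7) and (8) give some $l\ne j$ with
$$d^{(K)}_{ij}\le d^{(K-1)}_{c(j)l}-s_{c(j)l}.$$
The edge $(c(j),l)$ is again outside $C$, and its $d$-value is positive. Repeating down to iteration $0$ produces a walk of $K$ arcs in $D_C$. Its length is less than the price of its last node, and hence less than $W$.

This walk splits into cycles and a path with at most $|N|-1$ arcs. The cycles contain at least $\lfloor W/\mu\rfloor+1$ arcs. That is impossible if $\mu=\infty$, and otherwise it forces a length above $W$. So $d^{(K)}\le0$ outside $C$.

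Now we treat the edges of $C$. For $k\ge K$, let $N_k=\{j\in N:d^{(k)}_{c(j)j}>0\}$. These sets decrease with $k$ by Lemma 2. If $N_k\ne\emptyset$, Lemma 1(a) gives a row $h\notin c(N_k)$ with a tight edge to some $j\in N_k$. Every edge at $h$ has $d^{(k)}\le0$, so $g^{(k+1)}_{hj}\le0$. As $h\ne c(j)$, (8) shows that $j\notin N_{k+1}$. Thus $N_k$ is empty after $|N|$ further iterations. ∎

**Lemma 4:** Suppose $X^*$ is unique and $\hat x^{(k)}\ne X^*$. For each $1\le q\le k$ there is a walk $i_0\to\dots\to i_q$ in $\{1,\dots,n\}$ whose total slack is at most $d^{(k-q)}_{i_{q-1}i_q}$.

*Proof:* If $d^{(k-1)}_{ij}<s_{ij}$ held on all edges with $i\ne j$, then (9) and $d_{ii}\ge0$ would make every decision correct. So some edge with $i\ne j$ has $d^{(k-1)}_{ij}\ge s_{ij}$.

An edge with $d_{ij}\ge s_{ij}$ cannot end at a free column. If it did, it would be tight by Lemma 2, and appending it to a path of maximum gain ending at $i$ would give a second optimal assignment. This settles $q=1$.

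Given the walk for some $q<k$, write $j=i_q$ and choose $h=j$ in (8). By (7), some $l\ne j$ satisfies $d^{(k-q)}_{i_{q-1}j}\le d^{(k-q-1)}_{jl}-s_{jl}$. In particular $d^{(k-q-1)}_{jl}\ge s_{jl}$, so $l$ is not free, and we append $j\to l$. ∎

*Proof of Theorem 1(i):* Uniqueness gives $\mu\ge\epsilon/n>0$. Suppose a decision is wrong at some $k\ge k_0+n$. Lemmas 3 and 4, with $q=n$, give a walk of $n$ tight arcs on $n$ nodes. It contains a cycle of gain $0$, which contradicts uniqueness. Hence $\tau\le k_0+n\le W/\mu+3n$.

In the complete model, suppose a decision is wrong at iteration $k$, and apply Lemma 4 with $q=k$. The walk has slack at most $P_{i_k}$, so its gain is at least $-P_{i_0}$. Prepend a path of maximum gain ending at $i_0$. The result has at least $k$ arcs and nonnegative gain, so it is not closed. Close it with one arc, whose gain is at least $-W$. The closed walk splits into at least $(k+1)/n$ cycles, each of gain at most $-\epsilon$. Thus $(k+1)\epsilon/n\le W$, and $k<nW/\epsilon$. ∎

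*Proof of Theorem 1(ii):* For $\gamma>0$, the claim follows from Lemmas 2 and 3.

Let $\gamma=0$. Suppose that for every nonempty $N'\subseteq N$, some row had exactly one tight edge into $N'$. Starting from $N$, we could repeatedly select such an edge and delete its column. The selected edges would form a tight cover $C$ in which no row is tight to a column deleted later than its own. Every cycle of $D_C$ has an arc to a later column, so we would have $\gamma>0$.

Hence there is a nonempty $N'\subseteq N$ into which no row has exactly one tight edge. Let $\eta>0$ be the least of all positive prices and positive slacks. We claim that $d^{(k)}_{ij}\ge\eta$ for all $j\in N'$ and all $i,k$. This holds for $k=0$. For the induction step, consider an edge $(h,j)$ with $j\in N'$.

- If it is tight, use another tight edge from $h$ into $N'$ in (7).
- If it is not tight, use $l=h$ in (7), together with $s_{hj}\ge\eta$ and $d_{hh}\ge0$.

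In both cases $g^{(k)}_{hj}\ge\eta$, and (8) proves the claim. So $b^{(k)}_{ij}\le P_j-\eta$ on $N'$ for all $k$. ∎

## V. Convergence Time for Random Weights

We now use the model of [9]. The $m$ non-private edges have independent weights in $[0,1]$, each with its own density bounded by $\phi$. Almost surely, distinct assignments of $G$, or of any $G-T_r$, have distinct weights.

**Theorem 2:** In both models, for every $t>0$,
$$\Pr(\tau>t+3n)\le\Big(\frac{m\phi}{t}\Big)^2,\qquad \mathbb E[\tau]\le2m\phi+3n.\tag{10}$$
Conversely, in the complete model with $n\ge33$ and $\phi\ge10$, there are densities such that, for all integers $t\ge1$,
$$\Pr(\tau>t)\ge c_0\min\Big\{1,\Big(\frac{n^2\phi}{t}\Big)^2\Big\},\qquad \mathbb E[\tau]\ge c_0\,n^2\phi,\tag{11}$$
where $c_0=240^{-2}$.

Call an instance *$\delta$-stable* if its optimal assignment stays optimal when each of the assignment's non-private edges loses weight $\delta$. The next lemma adapts the threshold argument of the isolation lemma [12], [13]. The general idea of obtaining a finite expectation from two simultaneous near ties appears in [14].

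**Lemma 5:** Let $H$ be $G$ or some $G-T_r$, and let $\delta>0$. For each random edge $e$ of $H$ there is a number $\theta_e$, depending only on the other weights of $H$, with the following property. Almost surely, if $H$ is not $\delta$-stable, then $w_e\in[\theta_e,\theta_e+\delta)$ for some $e$. In particular, $H$ is unstable with probability at most $m\phi\delta$.

*Proof:* Edges that lie in all assignments or in none play no role. For any other $e$, let $A_e$ be the best assignment containing $e$. It does not depend on $w_e$. Fix an order of the random edges, and lower by $\delta$ those random edges of $A_e$ that precede $e$. Under these weights, let $\theta_e$ be the value of $w_e$ at which $A_e$ ties with the best assignment avoiding $e$.

Suppose $H$ is unstable, with optimum $A$. Lower the random edges of $A$ one at a time in the fixed order, and let $e$ be the edge at which $A$ first ceases to be optimal. Then $A=A_e$. This step does not change the comparison between $A$ and other assignments containing $e$, so $A$ is overtaken by one avoiding $e$. Hence $w_e-\delta<\theta_e\le w_e$. ∎

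*Proof of (10):* By Lemma 1(c), if any one of $G,G-T_1,\dots,G-T_n$ is $\delta$-stable, then $\mu\ge\delta$. So $\mu<\delta$ implies that some random edge $e=(r,j)$ satisfies both of the following:

- $w_e\in[\theta_e,\theta_e+\delta)$, where $\theta_e$ is the threshold for $G$;
- $G-T_r$ is not $\delta$-stable.

The second event does not depend on $w_e$ and has probability at most $m\phi\delta$. Given all other weights, the first has probability at most $\phi\delta$. Summing over $e$ gives
$$\Pr(\mu<\delta)\le(m\phi\delta)^2.$$
Since $W\le1$, Theorem 1 gives $\tau\le1/\mu+3n$. Taking $\delta=1/t$ proves the tail bound. The expectation follows from $\int_0^\infty\min\{1,(m\phi/t)^2\}\,dt=2m\phi$. ∎

For the lower bound we first show that cycles of small mean slack are common. We use Karp's theorem [15]: for a $\nu\times\nu$ matrix of independent uniform $[0,1]$ costs, the minimum cost of an assignment has expectation at most $2$.

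**Lemma 6:** Give $K_{\nu,\nu}$, with $\nu\ge16$, independent uniform $[0,1]$ weights. With probability at least $\min\{1,\nu^2\delta\}/16$, some cycle of arcs has mean slack at most $\delta$.

*Proof:* We may assume $\delta\le\nu^{-2}$. Work with the costs $1-w_{ij}$. Let $\rho(x)$ be the probability that a given edge is in the optimum when its cost is fixed at $x$. The function $\rho$ is nonincreasing, and $\int_0^1\rho=1/\nu$. By Karp's theorem,
$$2\ge\nu^2\int_0^1x\rho(x)\,dx\ge\nu^2\frac{(1/\nu)^2}{2\rho(0)},$$
so $\rho(0)\ge1/4$.

Given the position and value $x$ of the smallest cost, the other costs are independent and uniform on $[x,1]$. By rescaling, the cheapest edge is in the optimum with conditional probability $\rho(0)$. So the event $L$ that the optimum uses a cost below $\delta$ satisfies
$$\Pr(L)\ge\tfrac14\big(1-(1-\delta)^{\nu^2}\big)\ge\nu^2\delta/8.$$
The event $U$ that it uses a cost above $1-\delta$ satisfies $\Pr(U)\le\nu^2\int_{1-\delta}^1\rho\le\nu\delta$.

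Let $S$ be the event that every cycle has mean slack above $\delta$. On $S\setminus U$, raise each cost in the optimum by $\delta$. The same assignment remains the unique optimum, so this piecewise translation is injective and preserves volume. Its image lies in the unit cube and avoids $L$. Hence $\Pr(S)\le1-\Pr(L)+\Pr(U)\le1-\nu^2\delta/16$. ∎

*Proof of (11):* Put $\alpha=1/\phi\le1/10$. Split $\{1,\dots,n-1\}$ into two blocks of nearly equal size. Each size $\nu$ satisfies $\nu\ge16$ and $\nu^2\ge n^2/5$. Let $w_{ij}$ be uniform on

- $[1-\alpha,1]$, if $i$ and $j$ lie in the same block;
- $[\frac12,\frac12+\alpha]$, if $i=n$ and $j<n$;
- $[0,\alpha]$, otherwise.

Let $Q_j\in[0,\alpha]$ be the prices of each block taken alone. Charge $Q_j+\frac12+\alpha$ for column $j<n$ and $0$ for column $n$. In the assignment made of the two block optima and the edge $(n,n)$, every row maximizes weight minus charge. This assignment is therefore optimal, and we renumber columns within blocks to make it the diagonal.

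The minimality of $P$, and the gains of the arcs $n\to j$, give
$$P_n=0,\qquad \Delta:=\tfrac12-\alpha\le P_j\le\tfrac12+2\alpha\quad(j<n).$$
Arcs between the blocks have slack at least $1-5\alpha>0$. So every $j<n$ is reached from $n$ by a tight path that, after its start, stays in the block of $j$.

Let $\delta=1/(3t)$. By Lemma 6, rescaled, and by independence, both blocks contain a cycle of mean slack at most $\delta$ with probability at least
$$\Big(\frac1{16}\min\Big\{1,\frac{n^2\phi}{15t}\Big\}\Big)^2.\tag{12}$$
We show that $\tau>t$ on this event.

In each block, start the cycle at a node where the partial sums of $s-\delta$ over one turn are largest. From that node, all partial sums are nonpositive. Walk from $n$ to this node along a tight path, and then follow the cycle forever. Each block thus has a walk $n=j_0,j_1,j_2,\dots$ with
$$\psi_r:=r\delta-\sum_{q=1}^r s_{j_{q-1}j_q}\ge0\quad\text{for all }r.$$
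We claim that for all $k$, all $j<n$, both walks and all $r\ge1$,
$$d^{(k)}_{jj}\ge\Delta-k\delta,\qquad d^{(k)}_{j_{r-1}j_r}\ge\Delta-k\delta-\psi_r.\tag{13}$$

This is clear for $k=0$. Assume it for $k-1$. For $j<n$ and $h\ne j$ we have $g^{(k)}_{hj}\ge\Delta-k\delta$. Indeed, if $h<n$, take $l=h$ in (7). If $h=n$, take for $l$ the node $j_1$ of the walk in the block not containing $j$, and use $\psi_1+s_{nj_1}=\delta$. Taking $l=j_{r+1}$ in (7) also gives
$$g^{(k)}_{j_rj_r}\ge\Delta-(k-1)\delta-\psi_{r+1}-s_{j_rj_{r+1}}=\Delta-k\delta-\psi_r.$$
Together with $P_j\ge\Delta$, these bounds and (8) prove (13).

Finally, $d_{nn}\le P_n=0$, so (9) and (13) give $M^{(t)}_{nn}\le t\delta-\Delta<0$. The optimal edge $(n,n)$ is rejected at iteration $t$. Thus (12) gives the tail bound in (11), and summing it over $0\le t\le n^2\phi$ gives the expectation bound. ∎

## VI. Comparison with the CNC and BSS Algorithms

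*Computation and memory:* An iteration of Algorithm A updates each message once, as an iteration of CNC does, and costs $O(m)$ operations. It takes two communication steps instead of one. The messages leaving a node agree on all but at most one edge, so the $O(n)$ message storage of [5] is retained in the complete model.

*Random weights:* For BSS on $K_{n,n}$, the tail bound of [9] is $O(n^3\phi/t)$, and the decay $1/t$ cannot be improved. For Algorithm A the tail decays as $(n^2\phi/t)^2$, and the mean is finite.

*Number of iterations:* The next result shows that no sharper analysis of CNC could give Theorem 1. It also shows that the constant 3 in [5] is asymptotically exact. Like the example of [8], the instance is built around one long, nearly tied cycle.

**Proposition 1:** For $n\ge3$ and $0<\epsilon\le1$, there is an instance on $K_{n,n}$ with $w^*=(n+1)/2$ and gap $\epsilon$ on which Algorithm A has $\tau\le4n$, while CNC makes a wrong decision at some iteration
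$$k\ge\frac{n-1}{n+1}\cdot\frac{3nw^*}{\epsilon}-2n-1.$$

*Proof:* CNC starts from $a^{(0)}=b^{(0)}=0$ and sets
$$a^{(t)}_{ij}=\max_{l\ne j}\{w_{il}-b^{(t-1)}_{il}\},\qquad b^{(t)}_{ij}=\max_{h\ne i}\{w_{hj}-a^{(t-1)}_{hj}\}.$$
It accepts the edges with $w_{ij}-a^{(t)}_{ij}-b^{(t)}_{ij}>0$. Step $t$ is iteration $k=t-1$ in the numbering of [5].

Use indices $0,\dots,n-1$, read subscripts modulo $n$, and write $[x]$ for the residue of $x$. We first define a tied instance. On the *ring* edges $(i,i)$ and $(i,i+1)$, put $w_{ij}=w^*-1-i+j$. Give all other edges, the *chords*, weight $-w^*$. Then $w_{ij}=(w^*-1-i)+j-\sigma_{ij}$, where $\sigma=0$ on the ring and
$$\sigma_{ij}=n+j-i\ge\max\{1,[j-i],[j-i-1]\}\quad\text{on chords}.\tag{14}$$

Put $y_{ij}=a_{ij}-(w^*-1-i)$ and $z_{ij}=j-b_{ij}$. The updates become
$$y^{(t)}_{ij}=\max_{l\ne j}\{z^{(t-1)}_{il}-\sigma_{il}\},\qquad z^{(t)}_{ij}=\min_{h\ne i}\{y^{(t-1)}_{hj}+\sigma_{hj}\}.$$
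We claim that for all $q\ge0$:

- $z^{(2q)}_{jj}=[j-q]$ and $z^{(2q)}_{j-1,j}=[j+q]$, and on the chords at column $j$, $z^{(2q)}$ is at most both values;
- $y^{(2q+1)}_{ii}=[i+1+q]$ and $y^{(2q+1)}_{i,i+1}=[i-q]$, and on the chords at row $i$, $y^{(2q+1)}$ is at least both values.

The first statement holds for $q=0$. In each induction step, the ring inputs alone give the stated values and the inequalities on chords. It remains to check that chord inputs do not alter the ring outputs. By (14) and $[x+x']\le[x]+[x']$, a chord $(i,l)$ satisfies
$$[l+q]-\sigma_{il}\le[i+1+q],\qquad [l-q]-\sigma_{il}\le[i-q],$$
and a chord $(h,j)$ satisfies
$$[h-q]+\sigma_{hj}\ge[j-1-q],\qquad [h+1+q]+\sigma_{hj}\ge[j+1+q].$$
This proves the claim.

On the edge $e=(n-1,0)$ we obtain $b_e^{(2q)}=-[q]$. The map $(i,j)\mapsto(n-1-j,n-1-i)$ exchanges rows and columns, preserves the weights and fixes $e$. Hence $a_e^{(2q)}=-[q]$ as well. Whenever $t\equiv-2\pmod{2n}$, the belief of $e$ is therefore $w^*-n+2(n-1)=3(n-1)/2$.

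Now add $\epsilon/n$ to every diagonal weight. The diagonal becomes the unique optimum. The other ring assignment loses exactly $\epsilon$, and any assignment with a chord loses at least $1$, so the gap is $\epsilon$.

By induction, the messages at step $t$ change by at most $\lfloor t/2\rfloor\epsilon/n$ on diagonal edges and $\lceil t/2\rceil\epsilon/n$ on the others. So CNC wrongly accepts $e$ at every positive step $t\equiv-2\pmod{2n}$ with $t<3n(n-1)/(2\epsilon)$. The last such step gives the stated bound.

For Algorithm A, the prices are $P_j=j(1-\epsilon/n)$. The edges $(j-1,j)$ with $1\le j\le n-1$ form a tight cover, and all have the maximum weight $w^*$. Any other perfect matching of the same rows and columns uses a chord, and so loses at least $2w^*=W$. Hence $\gamma\ge W$, and Theorem 1 gives $\tau\le4n$. ∎

## VII. Conclusion and Discussion

With one-sided column constraints and an alternating schedule, a near tie between the two best matchings is no longer enough to slow max-product down. A near tie must also remain after the deletion of any single row. For independent weights with bounded densities this takes two coincidences, which gives a quadratic tail and a worst-case expected convergence time of $\Theta(n^2\phi)$ on $K_{n,n}$ in the range covered by Theorem 2.

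Algorithm A is still not polynomial in the worst case, and Theorem 1 gains at most a constant factor when $\mu$ is comparable to $\epsilon/n$. When the optimum is not unique, it guarantees optimal prices for $\gamma>0$ but does not select a matching. It would be interesting to know whether the choice of a tight cover has an analogue for $b$-matchings and minimum-cost flows.
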